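# A centerpoint theorem for the $(r|p)$-centroid problem

Claude

*Autonomous unpublished manuscript*

*Keywords:* Competitive facility location; Leader–follower; Voronoi game; Centerpoint; Performance guarantee

**Abstract.** In the $(r|p)$-centroid problem, a leader opens $p$ facilities, a follower answers with $r$ facilities, and every client goes to a nearest one. Ties favor the leader. For $p=r=1$ the centerpoint theorem gives the leader one third of any planar market. We study this worst-case share for arbitrary $p$ and $r$. In Euclidean space it is positive if and only if $r\le p$. In the plane, and in every fixed dimension, it then has order $(p-r+1)/p$. We determine it within a factor $2+o(1)$ as $(p-r+1)/p\to0$, and we find leader solutions with these guarantees in polynomial time. For $r=p$ and growing dimension $d$, the share decays only polynomially in $p$ and $d$. On general networks it is positive if and only if $r<p$, and then has order $(p-r)/p$. In fixed dimension we also obtain an $O(\log 2\Delta)$-approximation algorithm for all $p$ and $r$, where $\Delta$ is the ratio of the largest to the smallest distance between clients.

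## 1. Introduction

This paper studies how much of a market the first mover can protect in a Stackelberg location game. Finitely many clients with given demands are located in the Euclidean plane or, more generally, in $\mathbb R^d$. The leader chooses $p$ points for his facilities. The follower sees them and chooses $r$ points. A client leaves the leader only if some facility of the follower is strictly closer than all facilities of the leader. We ask which share of the demand the leader can secure, whatever the positions and demands of the clients are.

Spatial competition has been studied since Hotelling [14], and the leader problem was named the $(r|p)$-centroid problem by Hakimi [13]. In computational geometry it is called the one-round discrete Voronoi game. The planar problem is $\Sigma_2^P$-hard [3,11], and it is usually attacked by heuristics [5,10]. Davydov, Kochetov and Carrizosa [10] apply local search to random instances with $p=r=10$. Their leader obtains only 34–42% of the market. They suggest that he can do better and ask for an upper bound on the optimum. This raises two questions. How small can the optimal share be when the budgets are equal or nearly equal? Can a provable share be obtained without solving the NP-hard follower problem?

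For $p=r=1$ the answer follows from Helly's theorem. The leader opens his facility at a centerpoint and keeps $1/(d+1)$ of the market, and this is best possible [8,18]. De Berg and van Wordragen [4] note that this is the only case with tight bounds. Later work concerns mainly $r=1$. In the plane, a single follower facility can be held to a share $42/p$ [2], improved to about $20.625/p$ in [4]; see [1,19] for small $p$. Bounds of order $1/p$ hold even for arbitrary preferences [7,15,20]. Multiplied by $r$, these bounds are useful only if $p$ is several times larger than $r$. The case $p=r$ has been studied for uniform demand on a square [9]. On a line, quantiles give the leader the share $(p-r+1)/(p+1)$, see [16].

The closest earlier result is due to Song, Nguyen and Lin [20]. It is stated for $r=1$, but the proof gives the leader the share $1-r\beta-(1-\beta)^p$ for every $\beta\in[0,1]$. For $r$ close to $p$, the best value of this bound has order $(1-r/p)^2$, and for $r=p$ it is zero. To our knowledge, no positive guarantee for arbitrary planar demand was known even for $p=r=2$.

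In this paper we obtain such a guarantee for all $r\le p$. Let $\gamma_d(p,r)$ be the worst-case share of the leader in $\mathbb R^d$. We show that $\gamma_d(p,r)=0$ for $r>p$, and that

$$c_d\,\frac{p-r+1}{p}\ \le\ \gamma_d(p,r)\ \le\ \frac{p-r+1}{p+1}\qquad\text{for }r\le p,$$

where $c_d>0$ depends on $d$ only. For fixed $d$, the constant $c_d$ can be replaced by $1/2-o(1)$ as $(p-r+1)/p\to0$, and the lower bounds are attained by polynomial-time algorithms. The same construction gives an approximation algorithm for all $p$ and $r$ in fixed dimension, with ratio logarithmic in the spread of the clients.

A second, nonconstructive method controls the dependence on the dimension. For $r<p$ it gives the share $(p-r)/(4p)$ in every dimension and on every network. For $r=p$ no guarantee is possible on networks, while in $\mathbb R^d$ we prove

$$\big(2p(d+1)\big)^{-C}\ \le\ \gamma_d(p,p)\ \le\ (pd)^{-1/3}$$

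with an absolute constant $C$. Thus the centerpoint theorem extends from single points to $p$-tuples with a polynomial loss.

The rest of the paper has the following structure. Section 2 defines the model. Section 3 gives upper bounds by means of explicit strategies of the follower. Section 4 describes the geometric construction, and Section 5 derives the algorithms. Sections 6 and 7 treat networks and arbitrary dimension, respectively. Section 8 concludes the paper.

## 2. Mathematical model

Let $J$ be a set of $n$ clients, identified with distinct points of $\mathbb R^d$. Client $j$ has demand, or weight, $w_j>0$, and $\sum_j w_j=1$. By $w(A)$ we denote the weight of the clients in a set $A$, and by $B(y,R)$ the closed ball with center $y$ and radius $R$. We write $t_+=\max\{t,0\}$.

A solution $X$ of the leader is a $p$-tuple of points, and a solution $Y$ of the follower is an $r$-tuple, where $p,r\ge1$. Points may be repeated. The market share of the leader is

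$$F(X,Y):=w\{j\mid \operatorname{dist}(j,X)\le \operatorname{dist}(j,Y)\}.$$

We put

$$F_r(X):=\min_Y F(X,Y),\qquad F^*(p,r):=\max_X F_r(X).$$

The *worst-case share* $\gamma_d(p,r)$ is the infimum of $F^*(p,r)$ over all instances in $\mathbb R^d$, with any number of clients.

Projecting a facility onto the convex hull of $J$ does not increase its distance to any client. Hence both players may be restricted to this hull. Let $W_k$ be the total weight of the $k$ heaviest clients, with $W_k=1$ for $k\ge n$. The *trivial solution* opens facilities at the $p$ heaviest clients. It keeps at least $W_p$ for every $r$.

We need the following classical consequence of Helly's theorem [18].

**Theorem 1** (*Rado*). *For every nonempty set $G$ of clients there is a point $x$ such that every closed half-space containing $x$ contains clients of $G$ of total weight at least $w(G)/(d+1)$.*

Such a point is called a *centerpoint* of $G$. It lies in the convex hull of $G$. For any point $y$, the clients of $G$ that are at least as close to $x$ as to $y$ have weight at least $w(G)/(d+1)$. For fixed $d$, a centerpoint can be found in polynomial time. Running times refer to the usual real-number model with square roots.

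## 3. The follower problem

Let us first see what the follower can achieve by simple strategies. Part (b) below uses the description of his options on a line from [21].

**Theorem 2.**

(a) *Every instance in $\mathbb R^d$ satisfies $F^*(p,r)\le W_p+(2p-r)_+/(2p)$.*

(b) $\gamma_d(p,r)\le (p-r+1)_+/(p+1)$.

(c) $\gamma_d(p,p)\le p/(d+1)$.

(d) *For every $\varepsilon>0$ there is a network on which $F^*(p,r)\le (p-r)_+/p+\varepsilon$, whether facilities are opened at the nodes only or anywhere on the edges.*

**Proof.** (a) Fix $X$. The clients located at its points have weight at most $W_p$. Assign every other client to a nearest facility. Through each facility draw a hyperplane containing none of its assigned clients. We obtain $2p$ groups, some possibly empty. Each group is captured by one point placed near the facility, on the normal to the hyperplane. The follower takes the $\min\{r,2p\}$ heaviest groups.

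(b) Put clients of weight $1/n$ at the points $3,3^2,\dots,3^n$ of a line. We may assume that $X$ lies in $[3,3^n]$. It cuts the line into at most $p+1$ open intervals. One facility captures all clients of an unbounded interval. In a bounded interval $(x,x')$, a facility slightly to the right of $x$ captures all clients in $(x,(x+x')/2)$. The rest of the interval contains at most one client, since the ratio of its endpoints is less than 2. The follower attacks the heaviest intervals. The leader keeps at most $(p-r+1)_+/(p+1)+2p/n$, and we let $n\to\infty$.

(c) Put $d+1$ clients of equal weight at the vertices of a simplex, and assign each to a nearest facility of the leader. Suppose that a facility $x$ gets a set $G$ of at least two clients. The facets of the simplex spanned by $G$ have no common point, so $x$ lies outside one of them. The projection of $x$ onto this facet is strictly closer than $x$ to all its vertices. Thus the follower leaves at most one client to each facility.

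(d) Take a complete bipartite graph with clients $j\in\mathbb Z_n$ of weight $1/n$ on one side and hubs $i\in\mathbb Z_n$ on the other. The edge $(j,i)$ has length $2+((j-i)\bmod n)/n$. For every client other than $j$, a point on this edge is at least as far as the hub $i$. Hence, after conceding at most $p$ clients to the leader, we may assume that he uses hubs only. Hub $i+1$ is strictly closer than hub $i$ to every client except $j=i$. The follower answers in this way the $\min\{r,p\}$ facilities serving the largest demands. The leader keeps at most $(p-r)_+/p+2p/n$. □

Parts (b) and (c) give $\gamma_d(p,p)\le p^{-2/3}(p/d)^{1/3}=(pd)^{-1/3}$. Part (b) also shows that the leader needs $2r-1$ facilities to secure half of every market on a line. This number is sufficient by [16], where it is conjectured that $r+1$ facilities suffice. The conjecture therefore fails for $r\ge3$.

## 4. Posts for the facilities of the leader

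In Sections 4 and 5 the dimension $d$ is fixed. As in [10], we view each client as a ball which the follower has to enter.

A *post* is a pair $(x,G)$, where $x$ is a point and $G$ is a nonempty set of clients. Its *weight* is $w(G)$, and its *zone* is the union of the balls $B(j,|j-x|)$, $j\in G$. A post is *central* if $x$ is a centerpoint of $G$.

**Lemma 1.** *Consider $p$ posts with pairwise disjoint zones and weights at least $\lambda$. Suppose that $m$ of them are central and have weights at least $(d+1)\lambda$. Then their points form a solution $X$ with $F_r(X)\ge(p+m-r)\lambda$ for every $r$.*

**Proof.** The posts have disjoint sets of clients, and a client of a post can be captured only from its zone. Suppose that the follower has $t$ facilities in this zone. Then the leader keeps at least $(1-t)\lambda$ of the weight of the post. For each of the $m$ central posts he keeps at least $(2-t)\lambda$, by Theorem 1. Summing over the posts gives the claim. □

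So a central post costs the follower two facilities, and any other post costs him one. For $r=p$ we need one central post, and each of the other $p-1$ facilities must tie down its own facility of the follower. We cannot hope for more in general: the instance of Theorem 2(b) has no room for a second central post of substantial weight. We therefore place central posts in the dense parts of the market, and the other posts in rings around these parts.

**Centers.** Fix $b\in(0,1]$. For a client $j$, let $\rho_j$ be the least radius with $w(B(j,\rho_j))\ge b$. We use a greedy rule in the manner of [17]. Scan the clients in order of nondecreasing $\rho_j$, and accept $j$ as a *center* if its distance to every center accepted before exceeds $9\rho_j$. Let $C$ be the set of centers, $k=|C|\ge1$, and $h(y)=\operatorname{dist}(y,C)$. By construction,

$$|c-c'|>9\max\{\rho_c,\rho_{c'}\}\ \text{ for distinct }c,c'\in C,\qquad h(j)\le9\rho_j\ \text{ for }j\in J.\tag{1}$$

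For a center $c$, the clients in $B(c,\rho_c)$ and their centerpoint form a central post of weight at least $b$. Its zone lies in $B(c,3\rho_c)$. By (1), these balls are pairwise disjoint.

**Lemma 2.** *Let $R>0$ and $K\ge1$. In any ball of radius $KR$, the clients with $h(j)\ge R$ have total weight at most $(21K)^db$.*

**Proof.** Choose a maximal subset of these clients with mutual distances greater than $R/10$. By comparison of volumes, it has at most $(20K+1)^d$ elements. The balls of radius $R/10$ around them cover all clients in question. Each ball has weight less than $b$, since $\rho_j\ge R/9$ by (1). □

**Rings.** The next decomposition is related to well-separated pairs [6] and to the compressed quadtrees used in [4]. Order the centers by the farthest-first rule [12]: each next center is as far as possible from the preceding ones. Let $\sigma(c)$ be the distance from $c$ to the preceding centers, with $\sigma=\infty$ for the first one. These values do not increase along the order.

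For a nonempty set $S\subseteq C$, let $c_S$ be its first element. Put $\alpha_S=\operatorname{diam}S$ if $|S|\ge2$, and $\alpha_S=\rho_c$ if $S=\{c\}$. Put $\beta_S=\operatorname{dist}(c_S,C\setminus S)$, with $\beta_C=\infty$. We call $S$ a *cluster* if $\beta_S>16\alpha_S$. For a cluster $S$ and $K\ge4$, let

$$A_S(K):=\{y\mid K\alpha_S<|y-c_S|<\beta_S/K\}.$$

The set $A_S(4)$ is the *ring* of $S$.

**Lemma 3.**

(a) *There are fewer than $2k$ clusters.*

(b) *The rings are pairwise disjoint and do not meet the balls $B(c,3\rho_c)$, $c\in C$. In the ring of $S$ we have $h(y)>\frac34|y-c_S|$.*

(c) *For $K\ge4$, the clients outside all sets $A_S(K)$ have total weight at most $W_k+L'kb$, where $L'$ depends on $K$ and $d$ only.*

**Proof.** (a) Suppose that clusters $S$ and $S'$ intersect and $\operatorname{diam}S\le\operatorname{diam}S'$. Every point of $S$ is within distance $2\alpha_{S'}<\beta_{S'}$ of $c_{S'}$, so $S\subseteq S'$. Hence the clusters form a laminar family, which has at most $2k-1$ members.

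(b) Let $y$ lie in the ring of $S$, and put $t=|y-c_S|$. The distances from $y$ to the members of $S$ lie strictly between $3t/4$ and $5t/4$. The distances to the other centers exceed $3t$. Therefore $3t/4<h(y)\le t$ and

$$S=\{c\in C\mid |y-c|<2h(y)\}.$$

Thus $y$ determines $S$, and the rings are disjoint. Suppose that $y$ also lies in $B(c,3\rho_c)$. By (1), its distance to every other center exceeds $6\rho_c\ge2h(y)$. So $S=\{c\}$ and $|y-c|>4\rho_c$, a contradiction.

(c) The centers themselves have weight at most $W_k$. Let $j$ be another client, let $c$ be a nearest center, and put $R=h(j)>0$ and $S=C\cap B(c,4KR)$. We consider three cases.

*Case 1:* $\alpha_S<R/K$. Then $R\le|j-c_S|<2R$ and $\beta_S>3KR$. Hence $S$ is a cluster and $j\in A_S(K)$.

*Case 2:* $\alpha_S\ge R/K$ and $S=\{c\}$. Then $j\in B(c,K\rho_c)$. The clients at distance less than $\rho_c$ from $c$ have total weight less than $b$. The other clients of this case with nearest center $c$ satisfy $h(j)\ge\rho_c$. By Lemma 2, they have weight at most $(21K)^db$.

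*Case 3:* $\alpha_S\ge R/K$ and $|S|\ge2$. Put $D=\operatorname{diam}S$, so that $R/K\le D\le8KR$. The centers with $\sigma\ge D/3$ form an initial segment $N$ of the order, and every center is at distance less than $D/3$ from $N$. Take two points of $S$ at distance $D$. Their nearest points in $N$ are distinct and less than $2D$ apart. Let $v$ be the later of these two points. Then $D/3\le\sigma(v)<2D$, and consequently

$$|j-v|\le R+4KR+D/3\le8KR\le24K^2\sigma(v),\qquad h(j)=R\ge\frac{\sigma(v)}{16K}.$$

By Lemma 2, for each center $v$ the clients satisfying these two inequalities have weight at most $(21\cdot384K^3)^db$.

Summing the bounds of Cases 2 and 3 over the centers, we obtain (c). □

**Posts in the rings.** Fix $\varepsilon\in(0,1/4]$. For $z\ne0$ and a uniformly random unit vector $u$, the probability of $\langle z,u\rangle\ge2\eta|z|$ tends to $1/2$ as $\eta\to0$. Choose $\eta\in(0,1/2]$ for which it is at least $1/2-\varepsilon$. Choose also a finite set $U$ of unit vectors such that every unit vector is within distance $\eta$ of $U$. By averaging, for any finite weighted set of nonzero points there is $u\in U$ such that the cone $\{z\mid\langle z,u\rangle\ge\eta|z|\}$ contains at least the fraction $1/2-\varepsilon$ of the weight. Put $K=8/\eta^2$.

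**Algorithm POSTS**$(b,\lambda,\varepsilon)$.

*Initialization.* Find the centers for the parameter $b$, their central posts, and the clusters.

For each cluster $S$, take $c_S$ as the origin and do the following:

1. Choose $u\in U$ whose cone contains the largest weight of clients from $A_S(K)$. List these clients in order of nondecreasing norm.
2. Repeat the following steps while the list has weight at least $\lambda$:
   - (a) *Grouping.* Let $G$ be the shortest initial segment of the list with weight at least $\lambda$. Let $s$ and $s'$ be the least and the greatest norm in $G$.
   - (b) *Opening.* Create the *ring post* $(\eta s u,\,G)$.
   - (c) *Separation.* Delete from the list all clients of norm at most $Ks'$.

Every cluster has the form $C\cap B(c,t)$ with $c\in C$. Hence there are at most $k^2$ candidates for the clusters, and the algorithm runs in polynomial time.

**Lemma 4.** *All posts created by the algorithm have pairwise disjoint zones. The number $q$ of ring posts satisfies*

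$$q\ \ge\ \frac{(1/2-\varepsilon)(1-W_k-Lkb)}{\lambda+Lb}-2k\tag{2}$$

*for every $L\ge L(\varepsilon)$, where $L(\varepsilon)\ge1$ depends on $\varepsilon$ and $d$ only.*

**Proof.** Let $(x,G)$ be a ring post and $z\in G$. Since $z$ lies in the cone and $|z|\ge s$, we have

$$|z-x|^2\le|z|^2-2\eta^2s|z|+\eta^2s^2\le|z|^2-\eta^2s|z|\le\big(|z|-\eta^2s/2\big)^2.$$

Therefore the zone lies in the shell $\{y\mid 4s/K\le|y|<2s'\}$. This shell lies in the ring of $S$, because $s>K\alpha_S$, $s'<\beta_S/K$ and $K\ge8$. By Step 2(c), the shell of the next post starts beyond radius $4s'$. Together with Lemma 3(b), this proves disjointness.

The set $G$ without its last client has weight less than $\lambda$. All other clients deleted in the same round have norms in $[s',Ks']$. By Lemmas 3(b) and 2, they have weight at most $(28K)^db$. Let $L(\varepsilon)=\max\{L',(28K)^d\}$. Each round removes weight at most $\lambda+Lb$, and less than $\lambda$ remains at the end. So a list of weight $M$ yields at least $M/(\lambda+Lb)-1$ posts. We sum over the clusters and apply Lemma 3(a) and (c). □

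## 5. Algorithms with performance guarantees

Now we can prove the main result for the plane and for any fixed dimension.

**Theorem 3.** *Fix $d$.*

(a) *There are a constant $c_d>0$ and a polynomial-time algorithm which finds a solution $X$ with*

$$F_r(X)\ge c_d\,\frac{p-r+1}{p}\qquad\text{for all }r\le p.$$

(b) *For every $\varepsilon\in(0,1/20]$ there are a constant $\delta>0$ and a polynomial-time algorithm which finds a solution $X$ with*

$$F_r(X)\ge\Big(\frac12-5\varepsilon\Big)\frac{p-r+1}{p}\qquad\text{for all }r\le p\text{ such that }\frac{p-r+1}{p}\le\delta.$$

**Proof.** (a) If $W_p>1/4$, we use the trivial solution. Otherwise, put $L_0=L(1/4)$, take any positive $b\le1/(100L_0p)$, and run POSTS$(b,b,1/4)$. If $k<p$, then (2) gives

$$q\ge\frac{1/8}{2L_0b}-2p\ge p.$$

So in any case we can choose $\min\{k,p\}$ central posts and complete them by ring posts to $p$ posts. Lemma 1 yields

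$$F_r(X)\ge\big(p+\min\{k,p\}-r\big)\frac{b}{d+1}.\tag{3}$$

Since $k\ge1$, the choice $b=1/(100L_0p)$ proves (a) with $c_d=1/(100L_0(d+1))$.

(b) Put

$$L=\max\{L_0,L(\varepsilon)\},\qquad b=\frac{\varepsilon}{100Lp},\qquad N_d=7^d+25^d(d+1),$$

$$\delta=\min\Big\{\frac{\varepsilon^2}{100L(d+1)},\ \frac{\varepsilon}{N_d}\Big\}.$$

We may assume that $1/p\le\delta$, since otherwise there is nothing to prove. Thus $\varepsilon p\ge N_d$. Let $k$ be the number of centers for this $b$.

*Case 1:* $W_p\ge\varepsilon$. The trivial solution keeps at least $\varepsilon\ge\delta$, which is enough.

*Case 2:* $W_p<\varepsilon$ and $k\ge\varepsilon p$. The solution in (3) keeps at least $\varepsilon pb/(d+1)\ge\delta$ for all $r\le p$.

*Case 3:* $W_p<\varepsilon$ and $k<\varepsilon p$. Run POSTS$(b,\lambda,\varepsilon)$ with $\lambda=(1/2-5\varepsilon)/p$. By (2),

$$q\ge\frac{(1/2-\varepsilon)(1-2\varepsilon)}{1/2-4\varepsilon}\,p-2\varepsilon p\ge p+2\varepsilon p\ge p+N_d.$$

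We discard the central posts of the algorithm and build a heavier one. Note that $(d+1)\lambda\le1$. Among the balls centered at clients and having weight at least $(d+1)\lambda$, let $B(o,R)$ have the least radius. Its clients and their centerpoint form a central post whose zone lies in $B(o,3R)$.

We claim that at most $N_d$ ring posts have zones meeting $B(o,3R)$. This is clear for $R=0$. Let $R>0$, and let $(x,G)$ be such a post. If one of its balls meets $B(o,3R)$ and has radius less than $R$, then $|x-o|<5R$. There are two subcases.

*Case 3a:* All balls of the post have radii less than $R$. Then $G\subseteq B(o,6R)$. The clients in $B(o,6R)$ are covered by at most $25^d$ balls of radius $R/2$ centered at clients. By the choice of $R$, each of them has weight less than $(d+1)\lambda$. Hence there are at most $25^d(d+1)$ posts of this kind.

*Case 3b:* Some ball of the post has radius at least $R$. Since all its balls contain $x$, some ball of radius at least $R$ meets $B(o,5R)$. Then the zone contains a ball of radius $R$ lying in $B(o,7R)$. The zones are disjoint, so there are at most $7^d$ posts of this kind.

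We take the new central post and $p-1$ ring posts whose zones avoid $B(o,3R)$. Lemma 1 gives $F_r(X)\ge(p+1-r)\lambda$. □

Neither algorithm uses the value of $r$ or solves the follower problem. By Theorem 2(b), the guarantee in (a) has the best possible order, and the guarantee in (b) can be improved by a factor of at most $2+O(\varepsilon)$.

The instance of Theorem 2(b) involves exponentially different distances. The next theorem shows that some such feature is necessary. For $n\ge2$, let the *spread* $\Delta$ be the ratio of the largest to the smallest distance between clients.

**Theorem 4.** *Fix $d$ and put $M=42^d(d+1)\log_2(2\Delta)$. For all $p$ and $r$, one can find in polynomial time a solution $X$ with*

$$F_r(X)\ \ge\ \max\Big\{W_p,\ \frac{(2p-r)_+}{2pM}\Big\}\ \ge\ \frac{F^*(p,r)}{M+1}.$$

**Proof.** The second inequality follows from Theorem 2(a). For the first one, scale the smallest distance to 1 and find the centers for $b=(d+1)/(2pM)$. Every client which is not a center satisfies $1\le h(j)\le\Delta$. By Lemma 2, the clients with a given nearest center and with $2^i\le h(j)<2^{i+1}$ have weight at most $42^db$. Hence

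$$1\le W_k+42^d\,kb\log_2(2\Delta)=W_k+\frac{k}{2p}.$$

If $k<p$, then $W_p\ge1/2$, and the trivial solution satisfies the claim. Otherwise we have $p$ central posts with disjoint zones. By Lemma 1 they keep at least $(2p-r)/(2pM)$. We return this solution or the trivial one, whichever has the larger guarantee. □

For integer coordinates bounded by a polynomial in $n$, this is an $O(\log n)$-approximation algorithm. The upper bound of Theorem 2(a) is then accurate within the same factor.

## 6. The game on networks

The volume arguments above are not available on networks, and they lose a factor exponential in $d$. Our second method resembles the alternating heuristic [5]. The leader copies an answer of the follower and modifies it at random. We use a distribution of answers which reproduces itself under this process. Lotteries over facilities, and thresholds given by their quantiles, come from the work on committees [7,15,20]. Here we draw whole answers of the follower, rather than independent facilities as in [20].

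**Lemma 5.** *Let $\mathcal X$ be a nonempty compact set of leader solutions in a metric space. Let $\mathcal Y$ be a set of follower solutions such that for every $X\in\mathcal X$ some $Y\in\mathcal Y$ has $F(X,Y)\le f$. Let $\xi$ be a random variable with finitely many values, and let $\Psi(Y,Y',\xi)\in\mathcal X$ for all $Y,Y'\in\mathcal Y$. Then there is a finitely supported distribution $\pi$ on $\mathcal Y$ with the following property. Draw $Y$ and $Y'$ from $\pi$, independently of each other and of $\xi$, and put $X=\Psi(Y,Y',\xi)$. Then the nonnegative numbers*

$$e_j:=\sup_t\Big(\Pr[\operatorname{dist}(j,X)\le t]-\Pr[\operatorname{dist}(j,Y)<t]\Big)$$

*satisfy $\sum_jw_je_j\le f$.*

**Proof.** Capture is defined by a strict inequality. Hence, for fixed $Y$, the set $\{X\mid F(X,Y)\le f\}$ is open. By compactness we may assume that $\mathcal Y$ is finite. For each $X\in\mathcal X$ fix an answer $T(X)\in\mathcal Y$ with $F(X,T(X))\le f$.

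The map sending $\pi$ to the distribution of $T(\Psi(Y,Y',\xi))$ is a continuous map of a simplex into itself. By Brouwer's theorem it has a fixed point $\pi$. For this $\pi$, the tuples $T(X)$ and $Y$ have the same distribution.

The leader keeps client $j$ against $T(X)$ whenever $\operatorname{dist}(j,X)\le t\le\operatorname{dist}(j,T(X))$. Thus he keeps $j$ with probability at least $e_j$. His expected share is at most $f$, and the lemma follows. □

**Theorem 5.** *Let both players open facilities in the same nonempty compact subset of a metric space. If $r<p\le2r$, then*

$$F^*(p,r)\ge\frac{p-r}{4r}.$$

*Consequently, $F^*(p,r)\ge(p-r)/(4p)$ for all $r<p$, on every finite network and in every space $\mathbb R^d$.*

**Proof.** Apply Lemma 5 to the sets of all solutions, with $f=F^*(p,r)$. Let $X$ consist of $Y$ and of $p-r$ entries of $Y'$, chosen uniformly at random without replacement. Put $\kappa=(p-r)/r\le1$.

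For a client $j$, let $t$ be a median of $\operatorname{dist}(j,Y)$. Then $a:=\Pr[\operatorname{dist}(j,Y)\le t]\ge1/2$ and $\Pr[\operatorname{dist}(j,Y)<t]\le1/2$. Some chosen entry of $Y'$ is within distance $t$ of $j$ with probability at least $\kappa a$, independently of $Y$. Therefore

$$\Pr[\operatorname{dist}(j,X)\le t]\ge a+\kappa a(1-a)\ge\frac12+\frac\kappa4,$$

since the middle expression is nondecreasing in $a$ on $[0,1]$. So $e_j\ge\kappa/4$ for every client, and $f\ge\kappa/4$.

For $p>2r$, the leader keeps $1/4$ with only $2r$ facilities. In $\mathbb R^d$ we restrict both players to the convex hull of the clients. □

Together with Theorem 2(d), this determines the worst-case share on networks within a factor of 4.

## 7. Equal budgets in arbitrary dimension

The proof of Theorem 5 needs a spare facility. For $r=p$ we create one. A single facility of the leader forces two facilities of the follower into a small ball, and the leader omits these two when he copies the answer. We then have to compensate enough clients for this omission.

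Throughout the section $r=p\ge2$ and $\theta=1/(2p(d+1))$. We say that a nonempty set $S$ of clients is *concentrated* at a point $o$ with radius $\rho>0$ if, for every unit vector $v$,

$$w\{j\in S\mid\langle j-o,v\rangle>\rho\}\le\theta\,w(S).$$

In high dimension this is much weaker than the inclusion $S\subseteq B(o,\rho)$.

**Lemma 6.** *Let $S$ be concentrated at $o$ with radius $\rho$. Let $u$ be a unit vector and $G=\{j\in J\mid\langle j-o,u\rangle\ge9\rho\}$. Then*

$$F^*(p,p)\ge\min\Big\{\frac{w(S)}{2(d+1)},\ \frac{w(G)}{64\,p\,d^4}\Big\}.$$

**Proof.** We may assume that $o=0$ and $\rho=1/3$. Put $f=F^*(p,p)$ and suppose that $f<w(S)/(2(d+1))$. Let $x$ be a centerpoint of $S$. Since $\theta<1/(d+1)$, we have $|x|\le1/3$.

*Step 1: Two facilities of the follower lie in the unit ball.* Let $|y|>1$. If a client $j$ is closer to $y$ than to $x$, then

$$\Big\langle j,\frac{y-x}{|y-x|}\Big\rangle>\frac{|y|^2-|x|^2}{2|y-x|}\ge\frac{|y|-|x|}{2}>\frac13.$$

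So $y$ takes at most $\theta w(S)$ of the weight of $S$ from $x$. Suppose that $x\in X$ and at most one entry of $Y$ lies in the unit ball. Then

$$F(X,Y)\ge w(S)\Big(\frac1{d+1}-p\theta\Big)>f.$$

Thus every answer with $F(X,Y)\le f$ has at least two entries in the unit ball.

*Step 2: The rule of the leader.* Let $\mathcal X$ consist of the tuples with first entry $x$ and all entries in a sufficiently large closed ball. Let $\mathcal Y$ consist of the tuples $(y_1,\dots,y_p)$ in the convex hull of $J$ with $|y_1|,|y_2|\le1$. By Step 1, these sets satisfy the assumption of Lemma 5. We apply it to the rule

$$X=(x,z,y_3,\dots,y_p).$$

Here $z$ is produced in one of the following four ways, each used with probability $1/4$:

- (i) a uniformly random entry of $Y'$;
- (ii) the point $3u$;
- (iii) $3y'_1$ or $3y'_2$, with equal probabilities;
- (iv) a uniformly random one of the $2d$ points on the coordinate axes at distance $2\sqrt d$ from the origin.

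It suffices to show that $e_j\ge1/(64pd^4)$ for every $j\in G$.

*Step 3: A basic inequality.* Fix $j\in G$ and put

$$\ell(y)=\langle j,y\rangle-\frac{|y|^2}{2}=\frac{|j|^2-|j-y|^2}{2}.$$

This is a decreasing function of the distance from $j$ to $y$. Let $A=\max_{i\ge3}\ell(y_i)$, and let $a$ be a median of $A$. For $p=2$ we put $A=a=-\infty$. Let $\tau(s)=\Pr[\max\{\ell(y_1),\ell(y_2)\}>s]$. Note that $\tau(s)=0$ for $s\ge|j|$.

Some entry of $Y$ has $\ell>s$ with probability at most $\Pr[A>s]+\tau(s)$. Since $z$ is independent of $Y$, some entry of $X$ has $\ell\ge s$ with probability at least $\Pr[A>s]+\Pr[A\le s]\Pr[\ell(z)\ge s]$. Hence

$$e_j\ge\tfrac12\Pr[\ell(z)\ge s]-\tau(s)\qquad\text{for all real }s\ge a.\tag{4}$$

Also, rule (i) gives $\Pr[\ell(z)\ge a]\ge1/(8p)$. We now distinguish two cases.

*Case 1:* $|j|\ge2d$. One of the points in (iv) has $\ell\ge2|j|-2d\ge|j|$. For $s=\max\{a,|j|\}$ we therefore have $\tau(s)=0$ and $\Pr[\ell(z)\ge s]\ge1/(8\max\{p,d\})$. By (4), $e_j\ge1/(16pd)$.

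*Case 2:* $|j|<2d$. Since $\langle j,u\rangle\ge3$, we have $\ell(3u)>3$. Put $s_0=\max\{a,3\}$. Rules (i) and (ii) give $\Pr[\ell(z)\ge s_0]\ge1/(8p)$, so by (4)

$$\tau(s_0)\ge\frac1{16p}-e_j.$$

If $|y|\le1$ and $\ell(y)>s\ge s_0$, then $\ell(3y)=3\ell(y)-3|y|^2\ge2s$. Thus rule (iii) gives $\Pr[\ell(z)\ge2s]\ge\tau(s)/8$, and by (4)

$$\tau(2s)\ge\frac{\tau(s)}{16}-e_j\qquad\text{for all }s\ge s_0.$$

Let $m\ge0$ be the least integer with $3\cdot2^m\ge2d$. Then $2^m\le4d/3$. Iterating the last inequality, we get

$$0=\tau(2^ms_0)\ge\frac{16^{-m}}{16p}-\frac{16}{15}e_j.$$

Therefore $e_j\ge\dfrac{15}{256p}\Big(\dfrac{3}{4d}\Big)^4>\dfrac1{64pd^4}$. □

It remains to find sets $S$ and $G$ of polynomial weight.

**Theorem 6.** *For all $p\ge1$ and $d\ge1$,*

$$\gamma_d(p,p)\ge\big(2p(d+1)\big)^{-404}.$$

**Proof.** For $p=1$ this follows from Theorem 1. Let $p\ge2$, and take a centerpoint of $J$ as the origin. For $i\ge1$, let $R_i\ge0$ be the largest number $R$ such that some half-space $\{z\mid\langle z,u\rangle\ge R\}$, $|u|=1$, has weight at least $\theta^i$. Since $J$ is finite, this maximum exists, and every open half-space $\{z\mid\langle z,v\rangle>R_i\}$, $|v|=1$, has weight less than $\theta^i$. Clearly $R_1\le R_2\le\cdots$.

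*Case 0:* $R_1=0$. Take a hyperplane through the origin which contains no client other than the origin. Each of its open sides has weight less than $\theta$. Hence a client of weight at least $1-2\theta$ is located at the origin, and the trivial solution suffices.

*Case 1:* $R_1>0$ and $R_{400}\ge9R_1$. The set $S=J$ is concentrated at the origin with radius $R_1$. For the direction $u$ defining $R_{400}$, the set $G$ of Lemma 6 has weight at least $\theta^{400}$.

*Case 2:* $R_1>0$ and $R_{400}<9R_1$. Since $(1+1/180)^{399}>9$, there is $i\le399$ with $R_{i+1}\le(1+1/180)R_i$. Scale so that $R_i=1$. Take a unit vector $u$ for which $S=\{j\mid\langle j,u\rangle\ge1\}$ has weight at least $\theta^i$.

We show that $S$ is concentrated at the point $u$ with radius $\rho=1/9$. Let $|v|=1$ and $g=u+\rho v$, so that $0<|g|\le10/9$. If $j\in S$ and $\langle j-u,v\rangle>\rho$, then

$$\langle j,g\rangle>1+\rho\langle u,v\rangle+\rho^2=\frac{1+|g|^2}{2}+\frac{\rho^2}{2}\ge|g|+\frac1{162}\ge\Big(1+\frac1{180}\Big)|g|\ge R_{i+1}|g|.$$

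Such clients have total weight less than $\theta^{i+1}\le\theta w(S)$, as required. We use Lemma 6 with the direction $-u$. The corresponding set is $G=\{j\mid\langle j,u\rangle\le0\}$. It has weight at least $1/(d+1)$, because the origin is a centerpoint.

In Cases 1 and 2, both $w(S)$ and $w(G)$ are at least $\theta^{400}$. Both denominators in Lemma 6 are at most $\theta^{-4}$. Hence $F^*(p,p)\ge\theta^{404}$. □

## 8. Conclusions

We have determined when the leader in the $(r|p)$-centroid problem can secure a positive share of every market. The condition is $r\le p$ in Euclidean space and $r<p$ on networks. Under these conditions the worst-case share has order $(p-r+1)/p$ in fixed dimension and $(p-r)/p$ on networks. In this sense the Euclidean structure is worth one extra facility to the leader. For equal budgets in the plane, as $p\to\infty$,

$$\frac{1/2-o(1)}{p}\le\gamma_2(p,p)\le\frac1{p+1}.$$

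These are worst-case results. We have not optimized the constants, and they are too weak to improve the solutions known for small benchmark instances.

Three questions remain open. The first is the asymptotic value of $p\,\gamma_2(p,p)$. The second is the true order of $\gamma_d(p,p)$ when $d$ grows, since the exponent in Theorem 6 is presumably far from the truth. The third is whether the factor $\log 2\Delta$ in Theorem 4 can be replaced by a constant in the approximation ratio for the plane.
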